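# Low rank recovery of density matrices under two moments: the Gaussian model is least favorable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a density matrix in trace regression with an arbitrary isotropic design, assuming only a bound on second moments. For i.i.d. data, every estimator in the Gaussian matrix model can be converted into an estimator with no larger Hilbert–Schmidt risk, at the cost of $O(\sqrt{n\log n})$ of the $n$ observations and an additive term $2n^{-2}$. This gives low rank oracle inequalities with the Gaussian constants. It also identifies the minimax risk over every convex set of states up to a factor $1+o(1)$. The Gaussian constant of the oracle inequality is attained, up to $\varepsilon$ and an additive term, by a single projection as well. That result rests on a one-sided Bernstein type inequality for random matrices with no dimensional factor.

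## 1. Introduction

Let $\mathbb H_m$ be the space of Hermitian $m\times m$ matrices, $m\ge2$. The states of an $m$-level quantum system are the *density matrices*
$$\mathcal S:=\{S\in\mathbb H_m:\ S\ge0,\ \operatorname{tr}(S)=1\}.$$
Measuring an observable $X\in\mathbb H_m$ in the state $\rho$ returns a random eigenvalue of $X$ with mean $\operatorname{tr}(\rho X)$. Quantum state tomography thus leads to the problem of estimating $\rho\in\mathcal S$ from independent pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ such that
$$\mathbb E(Y_j|X_j)=\operatorname{tr}(\rho X_j).$$

For isotropic designs, Koltchinskii [17] studied the projection $\hat\rho$ of $Z:=n^{-1}\sum_jY_jX_j$ onto a closed convex set $\mathbb D\subset\mathcal S$ containing $\rho$. His main theorem states that
$$\|\hat\rho-\rho\|_2^2\le\min\big(4\Delta,\ (1+\sqrt2)^2\Delta^2\operatorname{rank}(\rho)\big),\qquad \Delta:=\|Z-\rho\|.\tag{1.1}$$
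He also proved an oracle version of (1.1) and bounded $\Delta$ by noncommutative Bernstein inequalities. This last step requires a bounded design and light-tailed noise, and it costs a factor $\log m$.

Koltchinskii and Xia [18, 24] showed that $\hat\rho$ is minimax up to logarithms for sampling from an orthonormal basis. Guţă et al. [15] treated other measurements. The inequalities of [1, 5] remove the logarithm from bounds on $\Delta$ when the summands are sufficiently small. Under two moments only, Minsker's truncation [21] recovers the bound with the logarithm. The estimators of Catoni and Giulini [6] and Depersin [9], which are defined through nonconvex optimization, attain the Gaussian rate up to a constant factor. Closest in spirit to this note is the work of Ding, Hopkins and Steurer [11]. They used multilinear polynomials to recover a rank one spike at the Gaussian threshold when the noise has independent entries of finite variance.

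We show that under two moments one need not lose even a constant factor, whatever the design, the set $\mathbb D$ and the Gaussian procedure used for comparison (Theorem 1). In particular, let $\sigma^2$ be the second moment bound in (2.3) below, and put $\delta:=\sigma\sqrt{m/n}$. Then the right side of (1.1) can be replaced, in expectation, by
$$(1+o(1))\min\big(2\delta,\ 6\delta^2\operatorname{rank}(\rho)\big),$$
where $o(1)$ depends only on $n$ (Theorem 2). The comparison with the Gaussian model is asymptotically exact in the minimax sense (Theorem 3). The estimator has to be changed, since the error of $\hat\rho$ itself can be larger by a factor of order $m$.

These results concern i.i.d. data, and we know no efficient algorithm for the estimator involved. Sections 3 and 4 therefore treat a second estimator, which requires one projection, just as $\hat\rho$ does. It satisfies the oracle inequality with constant $6+\varepsilon$ and exponential deviations, for independent data that need not be identically distributed (Theorem 6).

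## 2. Recovery of density matrices with the Gaussian risk

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, and $\langle A,B\rangle=\operatorname{tr}(AB)$ for the inner product of $\mathbb H_m$. The metric projection onto a closed convex set $\mathbb D$ is $\pi_{\mathbb D}$. The letters $G,G'$ denote independent standard Gaussian vectors of the Euclidean space $\mathbb H_m$, that is, GUE matrices. Constants $C$ are numerical and constants $C_\varepsilon$ depend only on $\varepsilon$. Both may change from line to line.

The positive part $A_+$ of $A\in\mathbb H_m$ satisfies
$$\|A_+\|_2=\max\{\langle A,H\rangle:\ H\ge0,\ \|H\|_2\le1\},\tag{2.1}$$
so $A\mapsto\|A_+\|_2$ is monotone and subadditive. For a subspace $L\subset\mathbb C^m$ with orthogonal projection $P_L$, put $\mathcal P_L^\perp A:=P_{L^\perp}AP_{L^\perp}$ and $\mathcal P_LA:=A-\mathcal P_L^\perp A$. Then
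$$\|\mathcal P_LA\|_2^2=2\|AP_L\|_2^2-\|P_LAP_L\|_2^2,\qquad\text{and}\qquad \|\mathcal P_LA\|_2^2\le\dim L\ \text{ if }0\le A\le I.\tag{2.2}$$
The second claim follows from the first, since $A^2\le A$ and $2x-x^2\le1$.

As in [17], the design is assumed *isotropic*: $n^{-1}\sum_j\mathbb E\langle X_j,A\rangle^2=\|A\|_2^2$ for all $A\in\mathbb H_m$. Consequently $\mathbb EZ=\rho$. Our only further assumption is that, for a known $\sigma>0$,
$$n^{-1}\sum_{j=1}^n\mathbb E\,Y_j^2\langle X_j,A\rangle^2\le\sigma^2\|A\|_2^2,\qquad A\in\mathbb H_m.\tag{2.3}$$
This holds whenever $\mathbb E(Y_j^2|X_j)\le\sigma^2$.

In this section the data are i.i.d. and $n\ge9$. Let
$$\nu:=n-2\sqrt{n\log n}>0,\qquad \tau:=\sigma/\sqrt\nu .$$
A Borel function $f:\mathbb H_m\to\mathbb D$ is an estimator in the *Gaussian model*, where one observes $\rho+\tau G$. We associate with it the matrices
$$f_k:=\mathbb E_{G,G'}\Big[f(\tau G)\prod_{j=1}^k\Big(1+\frac{Y_j(\langle X_j,G\rangle+i\langle X_j,G'\rangle)}{\sigma\sqrt\nu}\Big)\Big],\qquad k\ge0.$$
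The data are held fixed in this expectation, and $f_k$ is Hermitian because $G'$ is symmetric. Our estimator is
$$\check\rho_f:=\sum_{k=0}^\infty e^{-\nu}\frac{\nu^k}{k!}\,\pi_{\mathbb D}(f_{k\wedge n})\in\mathbb D .\tag{2.4}$$

**Theorem 1.** *Let $\mathbb D\subset\mathcal S$ be closed and convex, let $\rho\in\mathbb D$, and suppose that (2.3) holds. Then, for every Borel function $f:\mathbb H_m\to\mathbb D$,*
$$\mathbb E\|\check\rho_f-\rho\|_2^2\le\mathbb E\|f(\rho+\tau G)-\rho\|_2^2+\frac{\operatorname{diam}^2(\mathbb D)}{n^2}.\tag{2.5}$$
*Here $\operatorname{diam}^2(\mathbb D)\le2$ is the squared Hilbert–Schmidt diameter.*

*Proof.* We use the classical correspondence between the exponential vectors of Gaussian and Poisson space (see, e.g., [19]). The point is that it defines a single linear map, independent of the law of the data, which is a contraction for all laws satisfying (2.3).

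Extend the sample to an infinite i.i.d. sequence, and let $N$ be an independent Poisson variable with mean $\nu$. Put $\zeta_j:=Y_jX_j/(\sigma\sqrt\nu)$ and $\mu:=\nu\,\mathbb E\zeta_1=\rho/\tau$. Define an operator $\Sigma$ on $\mathbb H_m$ by
$$\langle\Sigma h,h'\rangle=\nu\,\mathbb E\langle\zeta_1,h\rangle\langle\zeta_1,h'\rangle.$$
By (2.3), $0\le\Sigma\le\mathrm{Id}$. Let $\mathcal N_\mu$ be the law of $\mu+G$. For real $g\in L_2(\mathcal N_0)$, set
$$\mathcal Tg:=\mathbb E_{G,G'}\Big[g(G)\prod_{j=1}^N\big(1+\langle\zeta_j,G\rangle+i\langle\zeta_j,G'\rangle\big)\Big].$$
We claim that, for bounded $g$,
$$\mathbb E(\mathcal Tg)^2\le\mathbb E\,g(\mu+G)^2.\tag{2.6}$$

Consider first $e_h(x):=\exp\{\langle h,x\rangle-\|h\|_2^2/2\}$, where $h\in\mathbb H_m$. Multiplication by $e_h(G)$ under the expectation amounts to replacing $G$ by $G+h$. The law of $G+iG'$ is invariant under multiplication by complex numbers of modulus one. Hence the expectation of a complex polynomial in the coordinates of $G+iG'$ is its constant term, and
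$$\mathcal Te_h=\prod_{j=1}^N(1+\langle\zeta_j,h\rangle).$$
In particular, $\mathcal T1=1$. The identity $\mathbb Ec^N=e^{\nu(c-1)}$ now gives
$$\mathbb E\,(\mathcal Te_h)(\mathcal Te_{h'})=e^{\langle\mu,h\rangle}e^{\langle\mu,h'\rangle}e^{\langle\Sigma h,h'\rangle}.$$
On the other hand,
$$\mathbb E\,e_h(\mu+G)\,e_{h'}(\mu+G)=e^{\langle\mu,h\rangle}e^{\langle\mu,h'\rangle}e^{\langle h,h'\rangle}.$$
The kernel
$$e^{\langle h,h'\rangle}-e^{\langle\Sigma h,h'\rangle}=\sum_{k\ge1}\frac1{k!}\big\langle(\mathrm{Id}-\Sigma^{\otimes k})h^{\otimes k},h'^{\otimes k}\big\rangle$$
is nonnegative definite. Thus (2.6) holds on the linear span of the functions $e_h$.

This span is dense in $L_2(\mathcal N_0+\mathcal N_\mu)$, because a function orthogonal to it defines a signed measure with vanishing Laplace transform. Given a bounded $g$, choose $g_l$ in the span with $g_l\to g$ in that space. For fixed data and fixed $N$, the product in the definition of $\mathcal T$ is a polynomial in $G,G'$. So $\mathcal Tg_l\to\mathcal Tg$ pointwise, by the Cauchy–Schwarz inequality. Fatou's lemma proves (2.6).

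Apply (2.6) to each coordinate of $x\mapsto f(\tau x)-\rho$ and sum. This yields
$$\mathbb E\|f_N-\rho\|_2^2\le\mathbb E\|f(\rho+\tau G)-\rho\|_2^2 .$$
By convexity, and since $\pi_{\mathbb D}$ does not increase the distance to $\rho$,
$$\mathbb E\|\check\rho_f-\rho\|_2^2\le\mathbb E\|\pi_{\mathbb D}(f_{N\wedge n})-\rho\|_2^2\le\mathbb E\|f_N-\rho\|_2^2+\operatorname{diam}^2(\mathbb D)\,\mathbb P\{N>n\}.$$
With $\eta:=1-\nu/n$, Chernoff's bound gives $\mathbb P\{N\ge n\}\le e^{n(\eta+\log(1-\eta))}\le e^{-n\eta^2/2}=n^{-2}$. □

The function $f$ is arbitrary. It may be, for instance, a Bayes rule or a nonlinear spectral shrinker as in [14]. The analogue of (1.1) comes from the choice $f=\pi_{\mathbb D}$. For $S\in\mathbb D$, let $\mathcal K_S$ be the closed cone generated by $\mathbb D-S$, and let $d_{\mathbb D}(S):=\mathbb E\|\pi_{\mathcal K_S}(G)\|_2^2$ be its statistical dimension.

**Theorem 2.** *Under the assumptions of Theorem 1, the estimator $\check\rho$ given by (2.4) with $f=\pi_{\mathbb D}$ satisfies*
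$$\mathbb E\|\check\rho-\rho\|_2^2\le\inf_{S\in\mathbb D}\Big[\|S-\rho\|_2^2+\frac{\sigma^2d_{\mathbb D}(S)}{\nu}\Big]+\frac2{n^2},$$
*and $d_{\mathbb D}(S)\le6m\operatorname{rank}(S)$. Moreover,*
$$\mathbb E\|\check\rho-\rho\|_2^2\le\min\Big(2\sigma\sqrt{\frac m\nu},\ \frac{6\sigma^2m\operatorname{rank}(\rho)}{\nu}\Big)+\frac2{n^2}.\tag{2.7}$$

Condition (2.3) implies $\sigma^2\ge\|\rho\|_2^2\ge1/m$, so the last term in (2.7) is of smaller order than the first. After Theorem 1, only Gaussian computations remain, and these are of a known kind [2, 7, 12, 22]. We include them because the following deterministic lemma is needed again in Section 4.

**Lemma 1.** *Let $\rho,S\in\mathbb D$, $\Xi\in\mathbb H_m$ and $\hat S:=\pi_{\mathbb D}(\rho+\Xi)$. Let $L$ be the range of $S$, and put $A:=\Xi-\lambda I$ for any $\lambda\in\mathbb R$. Then $\|\hat S-\rho\|_2^2\le\langle A,\hat S-\rho\rangle$, and*
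$$\|\hat S-\rho\|_2^2-\|S-\rho\|_2^2\le\|\pi_{\mathcal K_S}(\Xi)\|_2^2\le\|\mathcal P_LA\|_2^2+\|(\mathcal P_L^\perp A)_+\|_2^2 .$$

*Proof.* With $H:=\hat S-S$, the projection satisfies $\langle\hat S-\rho,H\rangle\le\langle\Xi,H\rangle$. For $S=\rho$ this is the first claim, since $\operatorname{tr}H=0$. In general it gives
$$\|\hat S-\rho\|_2^2-\|S-\rho\|_2^2\le2\langle\Xi,H\rangle-\|H\|_2^2.$$
The maximum of the right side over $H\in\mathcal K_S$ is $\|\pi_{\mathcal K_S}(\Xi)\|_2^2$. Every $H\in\mathcal K_S$ has trace zero and satisfies $\mathcal P_L^\perp H\ge0$. Therefore
$$\langle\Xi,H\rangle=\langle A,H\rangle\le\|\mathcal P_LA\|_2\|\mathcal P_LH\|_2+\|(\mathcal P_L^\perp A)_+\|_2\|\mathcal P_L^\perp H\|_2.$$
It remains to use $2xy-y^2\le x^2$ twice. □

Taking $\lambda=\|\Xi\|$ and using (2.2), one sees in passing that $(1+\sqrt2)^2$ can be replaced by $4$ in (1.1).

*Proof of Theorem 2.* Let $\ell_k$ be the largest eigenvalue of a standard Gaussian vector of $\mathbb H_k$. For unit vectors $x,y\in\mathbb C^k$ we have $\|xx^*-yy^*\|_2^2\le2|x-y|^2$. The Sudakov–Fernique inequality then gives $0\le\mathbb E\ell_k\le2\sqrt k$, and the Gaussian Poincaré inequality gives $\operatorname{Var}\ell_k\le1$.

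Let $r=\operatorname{rank}(S)$. Apply Lemma 1 with $\Xi=G$, taking for $\lambda$ the largest eigenvalue of the compression of $G$ to $L^\perp$ (and $\lambda=0$ if $r=m$). Then $\mathcal P_L^\perp A\le0$, and $\lambda$ is independent of $\mathcal P_LG$. Hence
$$d_{\mathbb D}(S)\le\mathbb E\|\mathcal P_LG-\lambda P_L\|_2^2\le r(2m-r)+r\big(4(m-r)+1\big)\le6mr.$$
Next apply Lemma 1 with $\Xi=\tau G$. It bounds the Gaussian risk of $\pi_{\mathbb D}$ by $\|S-\rho\|_2^2+\tau^2d_{\mathbb D}(S)$. It also bounds this risk by $\tau\,\mathbb E(\lambda_{\max}(G)-\langle G,\rho\rangle)\le2\tau\sqrt m$. Theorem 1 completes the proof. □

We now show that the comparison in Theorem 1 is asymptotically exact. For a nonempty set $\Theta\subset\mathcal S$ and $s>0$, define
$$\mathcal R(\Theta,s):=\inf_f\sup_{\rho\in\Theta}\mathbb E\|f(\rho+sG)-\rho\|_2^2,\qquad \mathcal M_n(\Theta,\sigma):=\inf_{\hat S}\sup\mathbb E\|\hat S-\rho\|_2^2 .$$
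The infima are over estimators with values in $\mathbb H_m$. The last supremum is over all i.i.d. models with an isotropic design and $\rho\in\Theta$ that satisfy (2.3).

**Theorem 3.** *Let $\sigma^2>3$ and $\tau_-:=\sqrt{\sigma^2-3}\big/\big(\sqrt n+m+\sqrt{2\log n}\big)$. For every nonempty $\Theta\subset\mathcal S$,*
$$(1-n^{-1})\,\mathcal R(\Theta,\tau_-)\le\mathcal M_n(\Theta,\sigma)\le\mathcal R(\Theta,\tau)+n^{-2}\operatorname{diam}^2(\Theta).$$
*If $\Theta$ is convex and has more than one point, then*
$$\Big|\frac{\mathcal M_n(\Theta,\sigma)}{\mathcal R(\Theta,\sigma/\sqrt n)}-1\Big|\le C\Big(\frac1{\sigma^2}+\frac{m+\sqrt{\log n}}{\sqrt n}\Big).\tag{2.8}$$

*Proof.* The upper bound is Theorem 1 with $\mathbb D$ the closed convex hull of $\Theta$. Indeed, projecting $f$ onto $\mathbb D$ does not increase its risk.

For the lower bound, let $X$ be distributed as $G$, and let the noise $Y-\langle\rho,X\rangle$ be independent of $X$ and normal with variance $\sigma^2-3$. Then
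$$\mathbb EY^2\langle X,A\rangle^2=(\sigma^2-3+\|\rho\|_2^2)\|A\|_2^2+2\langle\rho,A\rangle^2\le\sigma^2\|A\|_2^2.$$
The map $\mathcal X:A\mapsto(\langle X_j,A\rangle)_{j\le n}$ is a standard Gaussian $n\times m^2$ matrix. With probability at least $1-n^{-1}$, its norm is at most $\sqrt n+m+\sqrt{2\log n}$ (see [8]).

Draw $\mathcal X$ conditioned on this event. Given $\rho+\tau_-G$, form $\mathcal X(\rho+\tau_-G)$ and add a centered normal vector with covariance $(\sigma^2-3)I_n-\tau_-^2\mathcal X\mathcal X^*\ge0$. This reproduces the conditional law of the regression data. Randomization does not help under a convex loss, so the maximal conditional risk of any estimator is at least $\mathcal R(\Theta,\tau_-)$.

A convex $\Theta$ contains a translate of $c\Theta$ for $0<c\le1$. Hence $\mathcal R(\Theta,cs)\ge c^2\mathcal R(\Theta,s)$. Also, Le Cam's two-point bound gives $\mathcal R(\Theta,s)\ge C^{-1}\min(\operatorname{diam}^2(\Theta),s^2)$. The ratio in (2.8) therefore lies between $(n-1)\tau_-^2/\sigma^2$ and $n/\nu+C/n$, which proves (2.8). □

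**Remark.** The estimator $\hat\rho=\pi_{\mathcal S}(Z)$ does not satisfy (2.7), even up to a constant. Let $\rho=e_1e_1^*$, and let $X/m$ be uniform on the standard orthonormal basis of $\mathbb H_m$. If $Xe_1\ne0$, put $Y=\langle\rho,X\rangle$. Otherwise let $Y=\pm m\sqrt n$ with probability $1/(2n)$ each, and $Y=0$ with the remaining probability. Then (2.3) holds with $\sigma=m$.

Consider the event that $Z_{11}\le1$, that exactly one response equals $m\sqrt n$, and that none equals $-m\sqrt n$. As $n\to\infty$, its probability tends to $ae^{-a}/4>1/25$, where $a=(1-1/m)^2$. On this event, for large $n$, both $e_1$ and some unit vector $v\perp e_1$ are eigenvectors of $Z$, the latter with eigenvalue $\omega\in[m^2/\sqrt{2n},1]$. The projection onto $\mathcal S$ maps each eigenvalue $x$ to $(x-\vartheta)_+$ for a common $\vartheta$. Thus $\hat\rho_{11}-v^*\hat\rho v\le1-\omega$, and
$$\|\hat\rho-\rho\|_2^2\ge\frac{\omega^2}2\ge\frac{\sigma^2m^2}{4n}.$$

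## 3. One-sided Bernstein type inequalities for sums of independent random matrices

Let $W_1,\dots,W_n$ be independent random matrices in $\mathbb H_m$ such that, for some $b>0$,
$$\|W_j\|_2\le b,\qquad\sum_j\mathbb E\langle W_j,A\rangle^2\le m^{-1}\|A\|_2^2,\quad A\in\mathbb H_m.\tag{3.1}$$
Splitting a complex matrix $A$ into its Hermitian and skew-Hermitian parts gives $\sum_j\mathbb E|\operatorname{tr}(AW_j)|^2\le m^{-1}\|A\|_2^2$. Summing over coordinates, and using $|\langle W_j^2,A\rangle|\le b\|W_jA\|_2$, we obtain
$$\sum_j\mathbb EW_j^2\le I,\qquad\sum_j\mathbb E\|W_j\|_2^2\le m,\qquad\sum_j\mathbb E\langle W_j^2,A\rangle^2\le b^2\|A\|_2^2 .\tag{3.2}$$
For real random variables $\eta_j$, duality and the Cauchy–Schwarz inequality give
$$\Big\|\sum_j\mathbb E\,\eta_jW_j\Big\|_2^2\le m^{-1}\sum_j\mathbb E\eta_j^2 .\tag{3.3}$$
The bound $\|W_j\|_2\le b$ is used only in the last inequality of (3.2).

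The next two theorems show that the dimensional factor of the matrix Bernstein inequality disappears when the observed squares are subtracted from the sum.

**Theorem 4.** *Suppose that (3.1) holds and that $\mathbb EW_j=0$ for all $j$. Then, for $\varepsilon\in(0,1]$,*
$$\mathbb P\Big\{\lambda_{\max}\Big(\sum_j(W_j-W_j^2)\Big)>1+\varepsilon\Big\}\le C_\varepsilon(b^2+m^{-1}).$$

**Theorem 5.** *Suppose that (3.1) holds with $b\le1$, and let $R:=\sum_j(W_j-\mathbb EW_j-W_j^2)$. For each $\varepsilon\in(0,1]$ there is $C_\varepsilon$ such that, with $\lambda:=1+\varepsilon+C_\varepsilon b$,*
$$\mathbb P\big\{\|(R-\lambda I)_+\|_2>C_\varepsilon(\sqrt t+bt)\big\}\le e^{-t},\qquad t\ge1.$$

To prove Theorem 4, we show that $I-\sum_jsW_j(I+sW_j)^{-1}$ stays invertible as $s$ increases from $0$. For matrices with independent entries, this is the matrix of the Ihara–Bass formula, and the continuity argument appears in [3]. Our approximate inverse is a sum over words with no repeated index, an analogue of the self-avoiding walks of [11, 20]. Its second moments are controlled by comparison with a Haar distributed unitary $m\times m$ matrix $U$.

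In the next two lemmas the $W_j$ are centered and $\sum^*$ denotes a sum over distinct indices. We put $\gamma_k:=\prod_{i=0}^{k-1}(1+i/m)\le e^{k^2/(2m)}$.

**Lemma 2.** *For every complex multilinear map $\Phi$ from $k$-tuples of $m\times m$ matrices to matrices,*
$$\mathbb E\Big\|\sum\nolimits^*_{j_1,\dots,j_k}\Phi(W_{j_1},\dots,W_{j_k})\Big\|_2^2\le\gamma_k\,\mathbb E\|\Phi(U,\dots,U)\|_2^2 .$$

*Proof.* Arguing entrywise, we may assume that $\Phi(M_1,\dots,M_k)=\operatorname{tr}(A\,(M_1\otimes\dots\otimes M_k))$. Symmetrizing $\Phi$ changes neither side. So we may also assume that $A$ commutes with permutations of the tensor factors.

Terms with different index sets are orthogonal, so the left side equals $k!\sum^*\mathbb E|\Phi(W_{j_1},\dots,W_{j_k})|^2$. Use an independent copy of the sequence $(W_j)$ in each argument, drop the restriction on the indices, and apply the complex form of (3.1) in each argument. This gives the upper bound $k!\,m^{-k}\|A\|_2^2$.

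By Schur–Weyl duality [13],
$$U^{\otimes k}=\bigoplus_\alpha\pi_\alpha(U)\otimes I_{d_\alpha},\qquad A=\bigoplus_\alpha A_\alpha\otimes I_{d_\alpha}.$$
Here $\alpha$ runs over the partitions of $k$ with at most $m$ rows, and the $\pi_\alpha$ are inequivalent irreducible unitary representations. By the hook length and hook content formulas, their dimensions $D_\alpha$ satisfy
$$\frac{D_\alpha}{d_\alpha}=\frac1{k!}\prod_{(p,q)\in\alpha}(m+q-p)\le\frac{\gamma_km^k}{k!}.$$
Schur orthogonality now gives
$$\mathbb E|\Phi(U,\dots,U)|^2=\sum_\alpha\frac{d_\alpha^2}{D_\alpha}\|A_\alpha\|_2^2\ge\frac{k!}{\gamma_km^k}\|A\|_2^2. \qquad\square$$

**Lemma 3.** *Suppose that $\Phi(K;M_1,\dots,M_k)$ is also linear in an element $K$ of a finite dimensional Hilbert space, and that $\mathbb E\|\Phi(K;U,\dots,U)\|_2^2\le\beta\|K\|_2^2$ for all $K$. If each $K_i$ is a bounded function of $W_i$, then*
$$\mathbb E\Big\|\sum\nolimits^*_{i,j_1,\dots,j_k}\Phi(K_i;W_{j_1},\dots,W_{j_k})\Big\|_2^2\le3\beta\gamma_k\Big[(k+1)\sum_i\mathbb E\|K_i\|_2^2+\Big\|\sum_i\mathbb EK_i\Big\|_2^2\Big].$$

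*Proof.* For a set $J$ of $k$ indices, let $\Phi_J(K)$ be the sum of $\Phi(K;W_{j_1},\dots,W_{j_k})$ over all orderings of $J$. By orthogonality and Lemma 2, $\sum_J\mathbb E\|\Phi_J(K)\|_2^2\le\beta\gamma_k\|K\|_2^2$ for nonrandom $K$. The sum to be bounded equals
$$\sum_J\sum_{i\notin J}\Phi_J(K_i-\mathbb EK_i)-\sum_J\sum_{i\in J}\Phi_J(\mathbb EK_i)+\sum_J\Phi_J\Big(\sum_i\mathbb EK_i\Big).$$
Group the terms of the first sum according to the set $J\cup\{i\}$. Different groups are orthogonal, and each has $k+1$ terms. Since $K_i$ is independent of $(W_j)_{j\in J}$, the second moment of this sum is at most $(k+1)\beta\gamma_k\sum_i\mathbb E\|K_i-\mathbb EK_i\|_2^2$.

Grouping the second sum according to $J$ gives the bound $k\beta\gamma_k\sum_i\|\mathbb EK_i\|_2^2$ in the same way. The third sum contributes at most $\beta\gamma_k\|\sum_i\mathbb EK_i\|_2^2$. □

*Proof of Theorem 4.* We may assume that $b\le\varepsilon$, since otherwise the claim holds with $C_\varepsilon=\varepsilon^{-2}$. Let $z:=(1+\varepsilon)^{-1}$ and $k_0:=\lceil2\log m/\log(1+\varepsilon)\rceil$. Then $z^{k_0}\le m^{-2}$, $k_0\le C_\varepsilon m$ and $\gamma_{k_0}\le C_\varepsilon$. For $0\le s\le z$, define
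$$V(s):=I+\sum_{k=1}^{k_0}s^k\sum\nolimits^*W_{j_1}\cdots W_{j_k},\qquad \Psi_i(s):=sW_i(I+sW_i)^{-1}=\sum_{q\ge1}(-1)^{q-1}s^qW_i^q .$$

Fix $i$, and let $V_i$ be the part of $V(s)$ formed by the words of length less than $k_0$ that avoid $i$. The words ending in $i$ contribute $V_i\,sW_i$. The remaining words either have length $k_0$ and avoid $i$, or contain $i$ in a position other than the last. We have $V_i(I+sW_i)\Psi_i(s)=V_i\,sW_i$, and the sum of these matrices over $i$ is $V(s)-I$. Therefore
$$V(s)\Big(I-\sum_i\Psi_i(s)\Big)=I-\mathcal E(s),\tag{3.4}$$
where
$$\mathcal E(s)=\sum_{q\ge1}(-1)^{q-1}s^q\Big[s^{k_0}Q_q+\sum_{k=1}^{k_0-1}\sum_{a=0}^{k-1}s^{k+1}\Lambda_{k,a,q}\Big]$$
and
$$Q_q:=\sum\nolimits^*W_{j_1}\cdots W_{j_{k_0}}W_i^q,\qquad\Lambda_{k,a,q}:=\sum\nolimits^*W_{j_1}\cdots W_{j_a}\,W_i\,W_{j_{a+1}}\cdots W_{j_k}\,W_i^q .$$
In the last two sums, $i$ is one of the distinct summation indices.

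To bound $Q_q$, apply Lemma 3 with $\Phi=M_1\cdots M_{k_0}K$, $\beta=1$ and $K_i=W_i^q$. The matrix $\sum_i\mathbb EW_i^q$ vanishes for $q=1$ and lies between $-I$ and $I$ for $q\ge2$. Thus (3.2) gives
$$\mathbb E\|Q_q\|_2^2\le3\gamma_{k_0}(k_0+2)m\le C_\varepsilon m^2.\tag{3.5}$$

For $\Lambda_{k,a,q}$ we need the following bound, valid for all complex matrices $A$ and integers $c\ge1$:
$$\mathbb E|\operatorname{tr}(AU^c)|^2\le\frac cm\|A\|_2^2 .\tag{3.6}$$
The left side is a Hermitian form in $A$ that is invariant under unitary conjugation. By Schur's lemma, it has one eigenvalue on the multiples of $I$ and one on the traceless matrices. The first is $\min(c,m)/m$, since $\mathbb E|\operatorname{tr}U^c|^2=\min(c,m)$ by [10, Theorem 2.1]. The trace of the form is $\|U^c\|_2^2=m$, so the second is at most $(m-m^{-1})/(m^2-1)=1/m$. This proves (3.6).

Now define $\Phi$ by linearity from
$$\Phi(P\otimes Q;M_1,\dots,M_k):=M_1\cdots M_a\,P\,M_{a+1}\cdots M_k\,Q.$$
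For $K=\sum_lP_l\otimes Q_l$, we have $\|\Phi(K;U,\dots,U)\|_2=\|\sum_lP_lU^{k-a}Q_l\|_2$. Applying (3.6) to each entry shows that one can take $\beta=k/m$.

Let $K_i:=W_i\otimes W_i^q$. Then $\sum_i\mathbb E\|K_i\|_2^2\le b^2m$. For an orthonormal basis $(E_l)$ of $\mathbb H_m$, (3.3) gives
$$\Big\|\sum_i\mathbb EK_i\Big\|_2^2=\sum_l\Big\|\sum_i\mathbb E\langle W_i^q,E_l\rangle W_i\Big\|_2^2\le m^{-1}\sum_i\mathbb E\|W_i^q\|_2^2\le1.$$
Hence, by Lemma 3,
$$\mathbb E\|\Lambda_{k,a,q}\|_2^2\le6\gamma_kk^2(b^2+m^{-1}).\tag{3.7}$$

Minkowski's inequality, (3.5) and (3.7) yield
$$\Big(\mathbb E\sup_{0\le s\le z}\|\mathcal E(s)\|_2^2\Big)^{1/2}\le C_\varepsilon\Big[m^{-1}+(b^2+m^{-1})^{1/2}\sum_{k\ge1}k^2z^k\Big]\le C_\varepsilon(b^2+m^{-1})^{1/2}.$$
So $\sup_s\|\mathcal E(s)\|<1$ outside an event of probability at most $C_\varepsilon(b^2+m^{-1})$. In that case, by (3.4), the Hermitian matrix $I-\sum_i\Psi_i(s)$ is invertible for all $s\in[0,z]$. It is continuous in $s$ and equals $I$ at $s=0$, so it is positive definite at $s=z$. Finally, for $|x|\le\varepsilon$,
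$$\frac{x}{1+zx}=x-\frac{x^2}{1+\varepsilon+x}\ge x-x^2.$$
Thus $\sum_i(W_i-W_i^2)\le z^{-1}\sum_i\Psi_i(z)\le(1+\varepsilon)I$. □

*Proof of Theorem 5.* Let $C'$ be the constant of Theorem 4. Put $b_0:=(32C')^{-1/2}$, $\lambda:=1+\varepsilon+2b/b_0$ and $F:=\|(R-\lambda I)_+\|_2$. Increasing $\lambda$ only decreases $F$, so it suffices to treat this value.

We first bound a median of $F$. The matrices $W_j^\circ:=W_j-\mathbb EW_j$ satisfy (3.1) with $2b$ in place of $b$. Since $R-\lambda I\le\sum_jW_j^\circ$, we always have $\mathbb EF^2\le m$. This suffices when $m<8C'$.

If $m\ge8C'$, apply Theorem 4 to the matrices $\kappa W_j^\circ$, where $\kappa:=\min(1,b_0/b)$. With probability at least $3/4$,
$$\sum_j\big(W_j^\circ-(W_j^\circ)^2\big)\le\sum_j\big(W_j^\circ-\kappa(W_j^\circ)^2\big)\le\frac{1+\varepsilon}\kappa I\le\lambda I.$$
On this event $R-\lambda I\le-\Omega$, where $\Omega:=\sum_j\big(W_j^\circ\,\mathbb EW_j+(\mathbb EW_j)W_j^\circ\big)$. By (3.3), $\|\mathbb EW_j\|_2^2\le1/m$. The summands of $\Omega$ are independent and centered, so $\mathbb E\|\Omega\|_2^2\le4$ by (3.2). It follows that $\mathbb P\{F\le4\}\ge1/2$. In both cases, $F$ has a median not exceeding $C_\varepsilon$.

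Let $F_j'$ be the value of $F$ when $W_j$ is replaced by an independent copy $W_j'$. Put $v_+:=\sum_j\mathbb E'(F-F_j')_+^2$, where $\mathbb E'$ integrates over the copies. The Efron–Stein inequality and [4, Theorem 2] state that
$$\operatorname{Var}F\le\mathbb Ev_+,\qquad\|(F-\mathbb EF)_+\|_{L_p}\le\big(3p\,\|v_+\|_{L_{p/2}}\big)^{1/2},\quad p\ge2.\tag{3.8}$$
Let $H$ attain the maximum in (2.1) for $A=R-\lambda I$. Since $\langle W_j^2,H\rangle\ge0$,
$$F-F_j'\le\langle W_j,H\rangle-\langle W_j',H\rangle+\langle W_j'^2,H\rangle.$$
By (3.1) and (3.2), this gives
$$v_+\le3(\Gamma+m^{-1}+b^2),\qquad\Gamma:=\sup_{\|A\|_2\le1}\sum_j\langle W_j,A\rangle^2.$$

The variable $\Gamma$ is the norm of a sum of independent nonnegative operators on a space of dimension $m^2$. Each summand has norm at most $b^2$, and the mean of the sum has norm at most $1/m$. The matrix Chernoff bound [23, Corollary 3.7 and Lemma 5.8] gives
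$$\mathbb P\{\Gamma\ge x\}\le m^2\exp\Big\{-\theta x+\frac{e^{\theta b^2}-1}{b^2m}\Big\},\qquad\theta>0.$$
Take $\theta=b^{-2}\log(1+m)$. Since $1+m\ge e$ and $b\le1$, we obtain $\mathbb P\{\Gamma\ge3+b^2y\}\le e^{-y}$ for $y\ge0$.

Therefore $\|v_+\|_{L_{p/2}}\le C(1+b^2p)$. In particular $\operatorname{Var}F\le C$, and the bound on the median gives $\mathbb EF\le C_\varepsilon$. The theorem follows from (3.8) and Markov's inequality with $p=2t$. □

## 4. Applications

We return to independent observations with an isotropic design satisfying (2.3). They need not be identically distributed. Recall that $\delta=\sigma\sqrt{m/n}$. For $b\in(0,1]$, define
$$W_j:=\frac{Y_jX_j}{\sigma\sqrt{mn}}\,\mathbf 1\big\{\|Y_jX_j\|_2\le b\sigma\sqrt{mn}\big\},\qquad\tilde\rho:=\pi_{\mathbb D}\Big(\delta\sum_{j=1}^n(W_j-W_j^2)\Big).\tag{4.1}$$
Without the truncation and the squares, this would be $\hat\rho$. For $\mathbb D=\mathcal S$, the projection requires one eigendecomposition.

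**Theorem 6.** *Let $\mathbb D\subset\mathcal S$ be closed and convex, let $\rho\in\mathbb D$, and suppose that (2.3) holds. Let $\varepsilon,b\in(0,1]$, $t\ge1$ and $u:=b^{-1}+bt$. Each of the following bounds holds with probability at least $1-e^{-t}$:*
$$\|\tilde\rho-\rho\|_2^2\le\inf_{S\in\mathbb D}\Big[\|S-\rho\|_2^2+(6+\varepsilon+C_\varepsilon b^2)\,\delta^2\operatorname{rank}(S)\Big]+C_\varepsilon\delta^2u^2,\tag{4.2}$$
$$\|\tilde\rho-\rho\|_2^2\le C(\delta+\delta^2u^2).\tag{4.3}$$

*Proof.* The matrices $W_j$ satisfy (3.1). Let $R$ and $\lambda$ be as in Theorem 5, and note that $u\ge\sqrt t$. The matrix projected in (4.1) equals $\rho+\delta(R-B)$, where
$$B:=\sum_j\mathbb E\,T_j\mathbf 1\{\|T_j\|_2>b\},\qquad T_j:=\frac{Y_jX_j}{\sigma\sqrt{mn}}.$$
Apply (3.3) and the second bound in (3.2) to the $T_j$. This gives $\|B\|_2^2\le m^{-1}\sum_j\mathbb P\{\|T_j\|_2>b\}\le b^{-2}$. Put $A:=R-B-\lambda I$. By Theorem 5, with probability at least $1-e^{-t}$,
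$$\|A_+\|_2\le C_\varepsilon u.\tag{4.4}$$

Let $D:=\sum_j\mathbb EW_j^2$, so that $0\le D\le I$. The matrix $R^\circ:=R+D$ is a sum of independent centered matrices whose Hilbert–Schmidt norms are at most $4b$. By (3.1) and (3.2), $\mathbb E\langle R^\circ,M\rangle^2\le4\|M\|_2^2$ for $M\in\mathbb H_m$.

We use the inequality of Klein and Rio [16, Theorem 1.1] in the following form. Let $\xi$ be the Euclidean norm of a sum of independent centered vectors of norm at most $c$, and suppose that the sum has variance at most $v$ in every direction. Then
$$\mathbb P\{\xi\ge\mathbb E\xi+x\}\le\exp\Big\{-\frac{x^2}{2v+4c\,\mathbb E\xi+3cx}\Big\},\qquad x>0.$$
Fix a subspace $L$ of dimension $r$ and a matrix $M\in\mathbb H_m$. It follows that each of the bounds
$$\|\mathcal P_LR^\circ\|_2\le(1+\varepsilon)\,\mathbb E\|\mathcal P_LR^\circ\|_2+C_\varepsilon u,\qquad|\langle R^\circ,M\rangle|\le Cu\|M\|_2\tag{4.5}$$
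holds with probability at least $1-e^{-t}$.

Take $M:=\mathcal P_L(D+\lambda I)$. By (2.2), $\|M\|_2\le(1+\lambda)\sqrt r$ and
$$\mathbb E\|\mathcal P_LR^\circ\|_2^2\le2\sum_j\mathbb E\|(I-W_j)W_jP_L\|_2^2\le2(1+b)^2r.$$
Moreover,
$$\|\mathcal P_L(R-\lambda I)\|_2^2=\|\mathcal P_LR^\circ\|_2^2-2\langle R^\circ,M\rangle+\|M\|_2^2 .$$
Combine these relations with (4.5) and $\|B\|_2\le u$, using $2xy\le\varepsilon x^2+y^2/\varepsilon$. With probability at least $1-2e^{-t}$,
$$\|\mathcal P_LA\|_2^2\le(1+\varepsilon)^4\big[2(1+b)^2+(1+\lambda)^2\big]r+C_\varepsilon u^2\le(6+C\varepsilon+C_\varepsilon b^2)r+C_\varepsilon u^2.\tag{4.6}$$

Now fix $S\in\mathbb D$ with range $L$. By (2.1), $\|(\mathcal P_L^\perp A)_+\|_2\le\|A_+\|_2$. Lemma 1 therefore gives
$$\|\tilde\rho-\rho\|_2^2\le\|S-\rho\|_2^2+\delta^2\|\mathcal P_LA\|_2^2+\delta^2\|A_+\|_2^2 .$$
Substitute (4.4) and (4.6), rescale $\varepsilon$, and replace $t$ by $t+\log3$. This proves the bound in (4.2) for each fixed $S$. The infimum in (4.2) is attained at a nonrandom $S$, because $\mathbb D$ is compact and the rank is lower semicontinuous. So (4.2) follows.

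For (4.3), take $\varepsilon=1$, so that $\lambda\le C$. Let $L$ be spanned by the eigenvectors of $\rho$ with eigenvalues larger than $\delta$. Then $r\le1/\delta$, and $\rho':=\mathcal P_L^\perp\rho$ satisfies $\|\rho'\|_2^2\le\delta$. With $H:=\tilde\rho-\rho$, the first claim of Lemma 1 gives
$$\begin{aligned}\delta^{-1}\|H\|_2^2&\le\langle\mathcal P_LA,H\rangle+\langle A,\mathcal P_L^\perp\tilde\rho\rangle-\langle A,\rho'\rangle\\&\le\|\mathcal P_LA\|_2\|H\|_2+\|A_+\|_2\big(\|H\|_2+\sqrt\delta\big)+1+\lambda+|\langle R^\circ-B,\rho'\rangle|.\end{aligned}$$
Use (4.4), (4.6) and the second bound in (4.5) with $M=\rho'$. With probability at least $1-4e^{-t}$,
$$\|H\|_2^2\le C(\sqrt\delta+\delta u)\|H\|_2+C(\delta+\delta^{3/2}u).$$
Solving for $\|H\|_2$ and replacing $t$ by $t+\log4$ gives (4.3). □

Choose $b=c_\varepsilon t^{-1/2}$ with $c_\varepsilon$ sufficiently small, and rescale $\varepsilon$. Then, with probability at least $1-e^{-t}$,
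$$\|\tilde\rho-\rho\|_2^2\le\inf_{S\in\mathbb D}\Big[\|S-\rho\|_2^2+\frac{\sigma^2m}{n}\big((6+\varepsilon)\operatorname{rank}(S)+C_\varepsilon t\big)\Big].\tag{4.7}$$

Let us compare this with [17, Corollary 2]. In the notation of that paper, its assumptions imply (2.3) with $\sigma^2=\sigma_\xi^2+U_{\rho,X}^2$, and isotropy forces $\sigma_X^2\ge m$. The remainder there is thus at least of order $\sigma^2m\operatorname{rank}(S)(t+\log2m)/n$. In (4.7) there is no logarithm, $t$ does not multiply the rank, and no tail condition is imposed on the design or the noise. On the other hand, both of our estimators use $\sigma$, which $\hat\rho$ does not. Also, the deviation term in (4.7) is of order $\sigma^2mt/n$, whereas median-of-means methods [9] achieve the order $\sigma^2t/n$.

For quantum measurements $\sigma$ is known. Suppose that the observables are sampled uniformly from an orthonormal basis $E_1,\dots,E_{m^2}$ of $\mathbb H_m$, and let $\bar U:=\max_l\|E_l\|$. The pairs $(mX_j,mY_j)$ have an isotropic design. Since $|Y_j|\le\bar U$, they satisfy (2.3) with $\sigma=m\bar U$. For the estimator based on these pairs, (2.7) becomes
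$$\mathbb E\|\check\rho-\rho\|_2^2\le\min\Big(\frac{2\bar Um^{3/2}}{\sqrt\nu},\ \frac{6\bar U^2m^3\operatorname{rank}(\rho)}{\nu}\Big)+\frac2{n^2}.$$

For the Pauli basis, $\bar U=m^{-1/2}$ and $\sigma^2=m$. By Theorem 1, the minimax risk of tomography with $n$ random Pauli observables over any set $\Theta$ of states is at most
$$\mathcal R\big(\Theta,\sqrt{m/\nu}\big)+2n^{-2},$$
for every $n\ge9$ and any number of qubits. Finally, if $n\ge m/b^2$, then nothing is truncated in (4.1) and each $W_j^2$ is a multiple of $I$. In this case $\tilde\rho=\hat\rho$, so (4.7) holds with $\sigma^2=m$ for the original estimator of [17].
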